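# FINDING NEAR-OPTIMAL DECISION TREES ON DEPENDENT CATEGORICAL PREDICTORS TAKES STRETCHED-EXPONENTIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-based interaction selection seeks a decision tree (DT) that predicts as well as the best small DT. For $q$ arbitrarily dependent predictors and arbitrary noisy labels, the known bounds on this task range from slightly superpolynomial to exponential. We show that, under a standard cryptographic assumption, its complexity is $2^{q^{\Theta(1)}}$. For the upper bound, we give a pruning rule that never looks at the labels. It yields a near-optimal DT with $2^{\tilde O(m)}$ leaves in time $2^{\tilde O(m+q/m)}$, hence in time $2^{\tilde O(\sqrt q)}$, and no label-free pruning has a better trade-off. For the lower bound, we construct data on which one interaction is 99% accurate, yet finding any DT that is 51% accurate takes time $2^{q^{\Omega(1)}}$. Under the randomized Exponential Time Hypothesis, finding such a DT of quasi-polynomial size takes time $2^{q^{1-o(1)}}$, so large trees are faster to find than small ones. The construction also gives a stretched-exponential lower bound for properly learning noiseless DNF formulas.

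## 1 INTRODUCTION

An interaction among categorical predictors is an event that fixes the levels of several of them. Every leaf of a DT is an interaction, so fitting trees is a common way to discover interactions of high order. Greedy fitting can miss them, which has motivated searches for a globally optimal tree.

Anonymous (n.d.) stores all candidate DTs in one structure, the feature involved DT (FDT), prunes it by a LASSO screening rule, and explores it by Monte-Carlo tree search (MCTs-IS). The guarantee given there is convergence in the limit. Chaouki et al. (2024) prove a similar guarantee for Thompson sampling and leave finite-time bounds open. Neither work says how far the FDT can safely be pruned, or how long any search must run.

For noiseless labels there is a classical answer. If a DT with $s$ leaves fits the data exactly, an accurate, somewhat larger DT can be found in time $q^{O(\log s)}$ (Ehrenfeucht & Haussler, 1989). This survives independent label flips (Sakakibara, 1993). We study the general case, in which the best tree is only approximately right and nothing is assumed about the distribution.

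**Contributions.** Table 1 summarizes our results.

We propose Forced-Split Search (FSS). Whenever some predictor is nearly constant at a node, FSS splits on it and considers no alternative. This shrinks the FDT to $2^{\tilde O(\sqrt q)}$ nodes while keeping an accurate copy of every polynomial-size DT (Theorems 1 and 2). To our knowledge, FSS is the first subexponential algorithm that outputs a near-optimal DT for arbitrary data. Up to logarithmic factors in the exponents, its trade-off between search size and output size is optimal among label-free prunings (Theorem 3).

We prove that the noiseless quasi-polynomial guarantee has no counterpart under arbitrary label noise (Theorems 4 and 5). The bounds hold even if the target is a single interaction, the noise is one-sided and arbitrarily small, and the output only has to beat a coin toss.

We deduce stretched-exponential hardness of learning noiseless DNF formulas by DNF formulas of any size (Theorem 6). This matches the $2^{\tilde O(\sqrt q)}$ algorithm of Alekhnovich et al. (2004) up to the power of $q$.

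| Output DT | Time of FSS | Lower bound | Hypothesis for the lower bound |
|---|---|---|---|
| quasi-polynomial size | $2^{q/\mathrm{polylog}\,q}$ | $2^{q^{1-o(1)}}$ | randomized ETH |
| any size | $2^{\tilde O(\sqrt q)}$ | $2^{q^{1/(\log\log q)^{O(1)}}}$ | SAT has no randomized $2^{n^{o(1)}}$ algorithm |
| any size | $2^{\tilde O(\sqrt q)}$ | $2^{q^{\Omega(1)}}$ | local pseudorandom generators |
| any size, label-free pruning | $2^{\tilde O(\sqrt q)}$ | $2^{\Omega(\sqrt q)}$ nodes | none |

Table 1: Competing with the best polynomial-size DT at constant accuracy. $\tilde O$ hides powers of $\log q$.

**Related Work.** Exact solvers combine dynamic programming with pruning bounds (Nijssen & Fromont, 2007; Lin et al., 2020). Without a depth limit, their worst-case guarantees are exponential in $q$. Much faster algorithms exist for uniformly distributed predictors with membership queries (Blanc et al., 2022).

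If the output need not be a tree, polynomial regression competes with the best interaction in time $2^{\tilde O(\sqrt q)}$ (Kalai et al., 2008). Diakonikolas et al. (2025) improve this to $2^{\tilde O(q^{1/3})}$. Both output classifiers built from polynomials. Our pruning rule adapts the distinction between frequent and rare coordinates used by Diakonikolas et al. That idea, and the example behind Theorem 3, are related to the analysis of set disjointness by Babai et al. (1986).

For DT outputs, Koch et al. (2023) prove a lower bound of $q^{\tilde\Omega(\log\log s)}$ under randomized ETH. Vardi (2026) derives hardness of learning DTs from lattice assumptions. Hardness that comes from noiseless instances cannot exceed $q^{O(\log s)}$. With noise, it is NP-hard to weakly learn an interaction by a halfspace, and hence by a decision list (Feldman et al., 2012). For DNF outputs, polynomial-time learning is NP-hard (Alekhnovich et al., 2004), as is weak learning with a constant number of terms (Khot & Saket, 2008).

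Our reduction uses the list-decoding argument known from minimum monotone satisfying assignment and red-blue set cover (Dinur & Safra, 2004; Carr et al., 2000). Hirahara (2022) applies that argument to learning general programs and obtains a subpolynomial gap in program size. Our new step is a coupling of positive and negative records that moves the gap into the exponent of the tree size.

**Organization.** Section 2 states the problem and the pruning theorem. Section 3 describes FSS. Section 4 gives its guarantee and the lower bounds. All proofs are in Appendix A.

## 2 THE PROBLEM FORMULATION

### 2.1 Selecting interactions with DTs

Records $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$. The vector $x$ has $q$ predictors, and predictor $i$ has $K_i$ levels, with $2\le K_i\le K$. A **cell** is the set of vectors obtained by fixing the levels of some predictors. An **interaction** is the indicator of a cell.

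**Definition 1 (DT).** *Each internal node of a DT splits on a predictor not used above it and has one child per level. Each leaf carries a prediction from a finite set $\mathcal A$. We write $T(x)$ for the prediction at $x$ and $|T|$ for the number of leaves.*

For a loss $\ell$ with values in $[0,1]$, let $L(T)=\mathbb E\,\ell(T(x),y)$. This covers classification error, and squared error after rounding predictions to a grid. Given $s$ and $\epsilon$, we want a DT $\hat T$ with

$$L(\hat T)\le \min_{|T|\le s}L(T)+\epsilon. \tag{1}$$

As in Ehrenfeucht & Haussler (1989), $\hat T$ may have more than $s$ leaves. It must be written out explicitly, so its size is at most the running time.

### 2.2 Pruning the FDT

The FDT alternates between *data nodes*, which hold cells, and *feature nodes*, which hold splits. A data node has one feature child for each predictor that its cell leaves unfixed. A feature node has one data child per level. A DT is obtained by keeping at most one feature child at each data node.

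Discarding rare cells does not make the FDT small. If the predictors are independent Bernoulli$(1/q)$ with $q\ge2$, all $2^q$ cells that fix only zeros have probability at least $1/4$. We therefore remove choices of split instead.

**Definition 2 (Pruned FDT).** *Fix a distribution $P$ of $x$, a number $\theta>0$ and integers $m,h\ge1$. Each data node carries two counters $(a,b)$, equal to $(0,0)$ at the root. A data node with cell $C$ is of the first applicable kind below.*

- ***Terminal:*** *$P(C)=0$, or $a=m$, or $b=h$, or all predictors are fixed. The node has no children.*
- ***Forced:*** *some unfixed predictor has a level of conditional probability at least $1-\theta$ given $C$. Only the split on the first such predictor is kept. The child for its most likely level, with ties broken by order, is called **modal** and keeps $(a,b)$. The other children get $(a+1,b)$.*
- ***Free:*** *all splits are kept, and all their children get $(a,b+1)$.*

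**Theorem 1.** *Let $s\ge1$, $\gamma\in(0,1)$, and let $m\ge 2\log_2(1/\gamma)$ be an integer. Set*

$$\theta=\frac{m}{4q},\qquad h=\Big\lceil \frac{8q}{m}\ln\frac{s}{\gamma}\Big\rceil. \tag{2}$$

*For every $P$, the pruned FDT has at most $(qK)^{m+h+2}$ data nodes. For every DT $T$ with $|T|\le s$, it contains a DT $T'$ with*

$$|T'|\le 4s(qK)^m\qquad\text{and}\qquad P\big(T'(x)\ne T(x)\big)\le2\gamma .$$

**Remark 1.** A forced split may be irrelevant to $T$, but it rarely sends a record off the modal branch. A free split that copies $T$ has probability at least $\theta$ of halving the part of $T$ that remains. A typical path therefore has few non-modal steps and few free steps, even if it has length $q$.

## 3 THE PROPOSED FSS METHOD

FSS draws $N$ records and takes $P$ to be their empirical distribution. It minimizes $\hat L(T)+\lambda|T|$ over the DTs in the pruned FDT, where $\hat L$ is the empirical loss. Algorithm 1 does this with three steps at each data node.

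**1) Selection.** The empirical level frequencies determine whether the node is terminal, forced or free.

**2) Expansion.** The children of every retained split are solved recursively.

**3) Backpropagation.** The objective is a sum over leaves, so the optimal value at a data node $u$ with cell $C$ satisfies

$$V(u)=\min\Big\{\lambda+\min_{\alpha\in\mathcal A}\hat{\mathbb E}\big[\ell(\alpha,y)1_{x\in C}\big],\ \ \min_{i\text{ retained}}\sum_{j=1}^{K_i}V(u_{i,j})\Big\}, \tag{3}$$

where $u_{i,j}$ is the child with $x_i=j$.

**Algorithm 1: FSS**

```
Procedure FSS
  Input: N records; parameters θ, m, h, λ
  Return Search(whole space, 0, 0)

Function Search(C, a, b)
  best ← the best single leaf on C
  I ← splits retained at (C, a, b) by Definition 2      // Selection
  for i in I do
    for each level j of predictor i do                  // Expansion
      (a', b') ← counters of the child x_i = j
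      T_j ← Search(C ∩ {x_i = j}, a', b')
    T ← the split on i with subtrees T_j
    if T has a smaller objective than best then         // Backpropagation
      best ← T
  Return best
```

The search is depth-first and never stores the whole FDT.

## 4 THEORETICAL ANALYSIS

### 4.1 The guarantee of FSS

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$, and let $m\ge2\log_2(8/\epsilon)$ be an integer. There are explicit parameters for which, on every $\mathcal D$, FSS outputs a DT with at most $20s(qK)^m/\epsilon$ leaves that satisfies Eq. 1 with probability at least $1-\delta$. With $R=\mathrm{poly}(q,s,|\mathcal A|,1/\epsilon,\log(1/\delta))$, it uses $(qK)^mR$ records and time*

$$(qK)^{O\left(m+\frac qm\log\frac s\epsilon\right)}R .$$

**Remark 2.** Let $s,K,|\mathcal A|,1/\epsilon$ be polynomial in $q$. Taking $m=\lceil\sqrt q\rceil$ gives time $2^{\tilde O(\sqrt q)}$. Taking $m=\lceil\log^{A+2}q\rceil$ gives a quasi-polynomial tree and sample in time $2^{O(q/\log^Aq)}$, for any constant $A>0$. A model built on the leaves of $N_T\le q$ trees of size $s$ is itself a DT of size at most $s^{N_T}$. So FSS competes with all such models in time $2^{\tilde O(\sqrt{qN_T})}$.

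No rule that chooses its cells without seeing the labels can improve the term $q/m$.

**Theorem 3.** *Let $1\le m\le q/4-5$, and let the predictors be independent Bernoulli$(p)$ with $p=2(m+5)/q$. Let $\mathcal F$ be a family of cells. Suppose that every interaction is computed with error less than $1/128$ by a DT with at most $2^m$ leaves, all of them in $\mathcal F$. Then*

$$|\mathcal F|\ge\tfrac12\exp\Big(\frac{q}{32(m+5)}\Big).$$

*For $m=\lceil\sqrt q\rceil$, we have $|\mathcal F|\ge2^{\Omega(\sqrt q)}$ even with no limit on the number of leaves.*

### 4.2 Lower bounds for all algorithms

From now on, predictors and labels are binary, and the loss is classification error. A DNF formula is the indicator of a union of cells, called its terms.

A constraint satisfaction problem (CSP) of arity $k$ has variables over an alphabet $\Sigma$ and $M$ constraints, each on at most $k$ variables. Its *value* is the largest fraction of constraints that one assignment satisfies.

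**Theorem 4.** *Let $\Phi$ be a CSP of arity $k\ge2$, and let $G\ge k$ and $1\le r\le G$ be integers. There is a distribution $\mathcal D_{\Phi,r}$ on at most $rM|\Sigma|^k$ predictors, samplable in time polynomial in the size of $\Phi$, $G$ and $|\Sigma|^k$, with the following properties.*

1. *If $\Phi$ is satisfiable, a DNF with $r$ terms has no false positives and has error at most $G^{-r}$. For $r=1$ it is a single interaction.*
2. *If $\Phi$ has value at most $G^{-5k}$, every DT with at most $2^G$ leaves and every DNF with at most $2^G$ terms has error at least $1/2-2/G$.*

Fix any constant $\eta\in(0,1/4)$. A **weak tree learner** receives records from a distribution on which some interaction has no false positives and error at most $\eta$. With probability at least $2/3$, it must output a DT with error at most $1/2-\eta$. An interaction is a DT with at most $q+1$ leaves, so solving Eq. 1 with $s=q+1$ and $\epsilon=1/2-2\eta$ gives a weak tree learner.

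The randomized Exponential Time Hypothesis (ETH) says that randomized algorithms for 3SAT on $n$ variables need time $2^{\Omega(n)}$. One of our bounds uses the following assumption instead. Candidate generators go back to Goldreich (2000), and subexponentially secure generators of this kind are among the assumptions of Jain et al. (2021).

**Assumption 1.** *For some constants $k\ge2$ and $\tau,\beta>0$, there are maps $g_n:\{0,1\}^n\to\{0,1\}^{\lceil n^{1+\tau}\rceil}$ in which each output bit depends on at most $k$ input bits. For all large $n$, no circuit of size $2^{n^\beta}$ distinguishes the output on a uniform seed from a uniform string with advantage $1/n$.*

**Theorem 5.**

*(a) Under randomized ETH, no weak tree learner that outputs $2^{\mathrm{polylog}\,q}$ leaves runs in time $2^{q^{1-c}}$, for any constant $c>0$.*

*(b) There is a constant $B$ such that no weak tree learner runs in time $2^{q^{1/(\log\log q)^B}}$, unless SAT has a randomized algorithm with running time $2^{n^{o(1)}}$.*

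*(c) Under Assumption 1, there is a constant $c>0$ such that no weak tree learner runs in time $2^{q^c}$.*

**Remark 3.** The target interaction in Theorem 4 covers almost all positive records, so screening out rare or weak cells does not remove it. Each iteration of MCTs-IS takes polynomial time. Under Assumption 1, it therefore needs $2^{q^{\Omega(1)}}$ iterations in the worst case to reach even 51% accuracy.

**Remark 4.** Passing the leaves of several trees to a downstream model does not avoid the bound. In case 2 of Theorem 4, any classifier that sees only the leaves of $N_T$ trees, each of size at most $2^G$, has error at least $1/2-2N_T/G$. This is proved together with Theorem 4.

**Theorem 6.** *Consider algorithms that, for every distribution labeled without noise by a DNF with at most $q$ terms, output with probability at least $2/3$ a DNF of any size with error at most $1/2-\eta$. Parts (b) and (c) of Theorem 5 hold for these algorithms.*

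## CONCLUSIONS AND FUTURE WORK

Splitting first on nearly constant predictors reduces the search for a near-optimal DT to time $2^{\tilde O(\sqrt q)}$ on every distribution. Under standard assumptions, stretched-exponential time is necessary, and insisting on a small output raises the cost to almost exponential.

We have not determined the best exponent of $q$ for unrestricted output size. It lies between the constant of Theorem 5(c) and $1/2$. Our lower bounds also depend on the form of the output, and they do not address learners that may return arbitrary predictors.

## REFERENCES

Michael Alekhnovich, Mark Braverman, Vitaly Feldman, Adam Klivans, and Toniann Pitassi. Learnability and automatizability. In *FOCS*, 2004.

Anonymous. Identifying interactions among categorical predictors with Monte-Carlo tree search. Manuscript under double-blind review, n.d.

Benny Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM Journal on Computing*, 42(5), 2013.

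László Babai, Péter Frankl, and Janos Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

Guy Blanc, Jane Lange, Mingda Qiao, and Li-Yang Tan. Properly learning decision trees in almost polynomial time. *Journal of the ACM*, 69(6), 2022.

Robert Carr, Srinivas Doddi, Goran Konjevod, and Madhav Marathe. On the red-blue set cover problem. In *SODA*, 2000.

Ayman Chaouki, Jesse Read, and Albert Bifet. Online learning of decision trees with Thompson sampling. In *AISTATS*, 2024.

Ilias Diakonikolas, Daniel M. Kane, and Lisheng Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

Irit Dinur, Prahladh Harsha, and Guy Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. In *STOC*, 2015.

Irit Dinur and Shmuel Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

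Andrzej Ehrenfeucht and David Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

Vitaly Feldman, Venkatesan Guruswami, Prasad Raghavendra, and Yi Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41(6), 2012.

Oded Goldreich. Candidate one-way functions based on expander graphs. ECCC TR00-090, 2000.

Shuichi Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

Russell Impagliazzo, Ramamohan Paturi, and Francis Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

Aayush Jain, Huijia Lin, and Amit Sahai. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

Adam Kalai, Adam Klivans, Yishay Mansour, and Rocco Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

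Subhash Khot and Rishi Saket. Hardness of minimizing and learning DNF expressions. In *FOCS*, 2008.

Caleb Koch, Carmen Strassle, and Li-Yang Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

Jimmy Lin, Chudi Zhong, Diane Hu, Cynthia Rudin, and Margo Seltzer. Generalized and scalable optimal sparse decision trees. In *ICML*, 2020.

Dana Moshkovitz and Ran Raz. Sub-constant error probabilistically checkable proof of almost-linear size. *Computational Complexity*, 19(3), 2010.

Siegfried Nijssen and Élisa Fromont. Mining optimal decision trees from itemset lattices. In *KDD*, 2007.

Yasubumi Sakakibara. Noise-tolerant Occam algorithms and their applications to learning decision trees. *Machine Learning*, 11, 1993.

Gal Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

## A APPENDIX A

### A.1 Proof of Theorem 1

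*Size of the pruned FDT.* For a path from the root, list in order the pairs (predictor, level) of its non-modal forced steps and its free steps. The list has at most $m+h$ entries.

The list and the length of the path determine the path. At a free node, the next entry gives the step. At a forced node on predictor $i$, the step is given by the next entry if that entry names $i$, and is modal otherwise. This is unambiguous because no predictor occurs twice on a path. So the number of data nodes is at most

$$(q+1)\sum_{j\le m+h}(qK)^j\le 2(q+1)(qK)^{m+h}\le(qK)^{m+h+2}.$$

*Construction of $T'$.* For a cell $C$, follow $T$ from its root for as long as the predictor being tested is fixed by $C$. Call the resulting node $v(C)$. Build $T'$ from the root of the pruned FDT, using the first applicable rule at each data node with cell $C$:

1. If $v(C)$ is a leaf of $T$, stop and copy its prediction.
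2. If the data node is terminal, stop with an arbitrary prediction.
3. If it is forced, use the forced split.
4. If it is free, split on the predictor tested at $v(C)$.

The predictor in rule 4 is unfixed, so the split is available.

*Size of $T'$.* Map each leaf of $T'$, with cell $C$, to the node $v(C)$ together with the set of its non-modal forced pairs. This map is injective. If two paths separate at a forced node, their sets of pairs differ. If they separate at a free node, their nodes $v(C)$ lie in different subtrees of $T$.

The tree $T$ has at most $2s$ nodes, and there are at most $2(qK)^m$ sets of at most $m$ pairs. Hence $|T'|\le4s(qK)^m$.

*Accuracy of $T'$.* Send $x\sim P$ down $T'$, and let $(a,b)$ be the final counters. If all predictors are fixed, then $v(C)$ is a leaf. So, almost surely, $T'(x)\ne T(x)$ implies $a=m$ or $b=h$.

There are at most $q$ steps. Given the past, each increases $a$ with probability at most $\theta$. Thus $\mathbb E\,2^a\le(1+\theta)^q\le e^{m/4}$, and

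$$P(a=m)\le(e^{1/4}/2)^m\le2^{-m/2}\le\gamma .$$

At each internal node of $T$, mark one child with the most leaves. Let $c$ count the free steps at which $x$ goes to an unmarked child of $v(C)$. These steps are distinct edges on the path of $x$ in $T$, and each at least halves the number of leaves below. Therefore $2^c\le s$.

At a free node, every level of every unfixed predictor has conditional probability less than $1-\theta$. So $c$ increases there with probability at least $\theta$, and $2^{-c}$ is multiplied in expectation by at most $1-\theta/2\le e^{-\theta/2}$. It follows that $2^{-c}e^{\theta b/2}$ is a supermartingale that starts at $1$. Hence

$$P(b=h)\le s\,e^{-\theta h/2}\le\gamma. \qquad\square$$

### A.2 Proof of Theorem 2

Use Eq. 2 with $\gamma=\epsilon/8$, and set

$$S=4s(qK)^m,\qquad\lambda=\frac{\epsilon}{4S},\qquad S'=\frac{5S}{\epsilon},\qquad N=\Big\lceil\frac{8}{\epsilon^2}\Big(2S'\ln(q+|\mathcal A|)+\ln\frac2\delta\Big)\Big\rceil .$$

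By Eq. 3, the output $\hat T$ minimizes $\hat L+\lambda|\cdot|$ over the pruned FDT. Comparing it with a single leaf gives $\lambda|\hat T|\le1+\lambda$, so $|\hat T|\le S'$.

A DT is determined by listing its predictors and predictions in preorder, and this code is prefix-free. So at most $(q+|\mathcal A|)^{2S'}$ DTs have at most $S'$ leaves. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them satisfy $|L-\hat L|\le\epsilon/4$.

Let $T$ attain the minimum in Eq. 1. Apply Theorem 1 to the empirical distribution to obtain $T'$. Then $|T'|\le S$ and $\hat L(T')\le\hat L(T)+\epsilon/4$. On the event above,

$$L(\hat T)\le\hat L(\hat T)+\frac\epsilon4\le\hat L(T')+\lambda S+\frac\epsilon4\le\hat L(T)+\frac{3\epsilon}4\le L(T)+\epsilon .$$

FSS visits each of at most $(qK)^{m+h+2}$ data nodes once, and spends time polynomial in $N,q,K,|\mathcal A|$ there. This gives the stated running time. $\square$

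### A.3 Proof of Theorem 3

Suppose that $|\mathcal F|<\frac12e^{1/(16p)}$, which is the negation of the claim. Call a cell *shallow* if it fixes at most $q/2$ predictors.

Form a random set $J$ by including each predictor independently with probability $1/(pq)$. By Markov's inequality, $|J|\le2/p$ with probability at least $1/2$. For a shallow cell, the number of predictors of $J$ that it leaves unfixed has mean at least $1/(2p)$. By the Chernoff bound, this number is below $1/(4p)$ with probability at most $e^{-1/(16p)}$.

So we can fix $J$ with $|J|\le2/p$ such that every shallow cell in $\mathcal F$ leaves at least $1/(4p)$ predictors of $J$ unfixed. Let $U$ be the interaction that requires $x_i=0$ for all $i\in J$. Since $p\le1/2$,

$$P(U=1)\ge(1-p)^{2/p}\ge1/16 .$$

Take a DT with at most $2^m$ leaves, all in $\mathcal F$. Its non-shallow leaves have total probability at most $2^m(1-p)^{q/2}\le2^me^{-m-5}\le1/32$. In a shallow leaf, the conditional probability $u$ of $U=1$ is at most $e^{-1/4}<4/5$. The conditional error there is at least $\min(u,1-u)\ge u/4$. The total error is thus at least $\frac14(\frac1{16}-\frac1{32})=\frac1{128}$, a contradiction.

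For the last claim, either $|\mathcal F|>2^m$, or every DT with leaves in $\mathcal F$ has at most $2^m$ leaves and the first claim applies. $\square$

### A.4 Proof of Theorem 4

**Construction.** Let $w_v$ be the fraction of constraints that contain the variable $v$, so that $\sum_vw_v\le k$. Create a predictor $x_{j,e,\alpha}$ for each copy $j\in[r]$, each constraint $e$, and each assignment $\alpha$ to the variables of $e$ that satisfies $e$. The predictors with a given $(j,e)$ form a *block*.

Draw a pair of records as follows.

1. *Spoil* each triple $(j,v,\sigma)$, where $\sigma\in\Sigma$, independently with probability $w_v/(kG)$.
2. Set $x^+_{j,e,\alpha}=1$ if $(j,v,\alpha(v))$ is spoiled for some variable $v$ of $e$. Set it to $0$ otherwise.
3. Independently choose uniform constraints $e_1,\dots,e_r$. Obtain $x^-$ from $x^+$ by setting every predictor in the blocks $(j,e_j)$ to $1$.

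The distribution $\mathcal D_{\Phi,r}$ returns $(x^+,1)$ or $(x^-,0)$, each with probability $1/2$.

**Lemma 1.** *Suppose that $\Phi$ has value at most $G^{-5k}$. Let $C$ be a cell with $P(x^+\in C)\ge e^{-G}$, and let $Z$ be the set of predictors that it fixes to $0$. Then the probability that some block $(j,e_j)$ meets $Z$ is at most $2/G$.*

*Proof.* For each copy $j$ and variable $v$, define the list

$$\Lambda_{j,v}=\{\alpha(v):\ x_{j,e,\alpha}\in Z,\ v\in e\}.$$

If $x^+\in C$, no triple $(j,v,\sigma)$ with $\sigma\in\Lambda_{j,v}$ is spoiled. Hence

$$e^{-G}\le P(x^+\in C)\le\exp\Big(-\frac1{kG}\sum_{j,v}w_v|\Lambda_{j,v}|\Big).$$

For a uniform constraint $e$, this gives

$$\sum_j\mathbb E_e\sum_{v\in e}|\Lambda_{j,v}|=\sum_{j,v}w_v|\Lambda_{j,v}|\le kG^2\le G^3 .$$

Call the block $(j,e)$ *crowded* if $\sum_{v\in e}|\Lambda_{j,v}|>G^4$. By Markov's inequality,

$$\sum_jP_e\big((j,e)\text{ is crowded}\big)\le1/G. \tag{4}$$

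Now fix $j$. Assign to each variable $v$ an independent uniform element of $\Lambda_{j,v}$, or an arbitrary symbol if the list is empty. Suppose that $(j,e)$ is not crowded and meets $Z$ in a predictor $x_{j,e,\alpha}$. Each $\alpha(v)$ then lies in a list of size at most $G^4$. So the random assignment agrees with $\alpha$, and satisfies $e$, with probability at least $G^{-4k}$. The bound on the value of $\Phi$ yields

$$P_e\big((j,e)\text{ meets }Z\text{ and is not crowded}\big)\le G^{4k}G^{-5k}\le G^{-2}. \tag{5}$$

Sum Eq. 5 over the $r\le G$ copies and add Eq. 4. $\square$

**Lemma 2.** *Suppose that $\Phi$ has value at most $G^{-5k}$, and fix a list of at most $2^G$ cells. Let $E$ be the event that some listed cell contains $x^+$ and that the first such cell does not contain $x^-$. Then $P(E)\le4/G$.*

*Proof.* The listed cells with $P(x^+\in C)<e^{-G}$ contain $x^+$ with total probability at most $(2/e)^G\le2/G$.

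Condition on a value of $x^+$ whose first cell $C$ is not among these. Passing to $x^-$ only changes zeros into ones, inside the blocks $(j,e_j)$. So $x^-$ leaves $C$ only if one of these blocks contains a predictor that $C$ fixes to $0$. The $e_j$ are independent of $x^+$, and Lemma 1 bounds this probability by $2/G$. $\square$

**Part 1.** Let $\pi$ satisfy $\Phi$. For each copy $j$, let $U_j$ be the interaction that requires $x_{j,e,\pi|_e}=0$ for every constraint $e$.

Every block of copy $j$ contains one of these predictors, so $U_j(x^-)=0$ always. Also, $U_j(x^+)=0$ only if some $(j,v,\pi(v))$ is spoiled. This has probability at most $\sum_vw_v/(kG)\le1/G$. The copies are independent, so $U_1\vee\dots\vee U_r$ has no false positives and has error at most $G^{-r}$.

**Part 2.** Any classifier $F$ has error

$$\tfrac12P\big(F(x^+)=0\big)+\tfrac12P\big(F(x^-)=1\big)\ \ge\ \tfrac12-\tfrac12P\big(F(x^+)=1,\ F(x^-)=0\big). \tag{6}$$

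If $F$ is a DNF, apply Lemma 2 to its terms. If $F$ is a DT, apply it to the leaves. In both cases the last probability is at most $4/G$, which proves the claim.

For Remark 4, apply Lemma 2 to each of the $N_T$ trees. With probability at least $1-4N_T/G$, the two records reach the same leaf in every tree, and Eq. 6 gives the bound. $\square$

### A.5 Proofs of Theorems 5 and 6

We use two published PCP theorems, stated as reductions. Each maps a Boolean formula of length $n$, in polynomial time, to a CSP whose constraints can be evaluated in polynomial time. Satisfiable formulas are mapped to satisfiable CSPs.

**Fact 1** (Moshkovitz & Raz, 2010). *For some constant $\xi\in(0,1)$, there is such a reduction with constant arity, $M=n^{1+o(1)}$ and $|\Sigma|=n^{o(1)}$, in which unsatisfiable formulas give value at most $2^{-\Omega(\log^\xi n)}$.*

**Fact 2** (Dinur et al., 2015). *There is such a reduction with arity $(\log\log n)^{O(1)}$ and $M,|\Sigma|\le n^{O(1)}$, in which unsatisfiable formulas give value at most $n^{-\Omega(1)}$.*

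The next lemma turns a learner into a test. Appending predictors that are always zero affects neither part of Theorem 4, so we may pad $q$ upward.

**Lemma 3.** *Let $G\ge k$ be sufficiently large in terms of $\eta$. Suppose we have either*

- *a weak tree learner with running time $t$ whose output has at most $2^G$ leaves, or*
- *a DNF learner as in Theorem 6 with running time $t\le2^G$.*

*Then there is a randomized test that accepts satisfiable CSPs with probability at least $0.6$, and CSPs of value at most $G^{-5k}$ with probability at most $0.01$. Its running time is polynomial in $t$, $G$, $|\Sigma|^k$ and the size of the CSP.*

*Proof.* Take $r=1$ for a tree learner and $r=G$ for a DNF learner. Run the learner on $\mathcal D_{\Phi,r}$ for $t$ steps. Reject unless it outputs a hypothesis of the required form with at most $2^G$ leaves or terms. Estimate its error to within $\eta/4$ on fresh records, with failure probability $0.01$. Accept if the estimate is at most $1/2-\eta/2$.

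If the value is at most $G^{-5k}$, the true error is at least $1/2-2/G>1/2-\eta/4$. The test then accepts with probability at most $0.01$.

Suppose that $\Phi$ is satisfiable. For $r=1$, the promise of the weak tree learner holds, so the test accepts with probability at least $2/3-0.01$.

For $r=G$, relabel the records by the DNF of Theorem 4, which has $G\le q$ terms. This gives a noiseless distribution within total variation distance $G^{-G}$ of $\mathcal D_{\Phi,G}$. The learner draws at most $2^G$ records. So with probability at least $2/3-(2/G)^G$, its output has error at most $1/2-\eta+G^{-G}$ on $\mathcal D_{\Phi,G}$. For large $G$, the test accepts with probability at least $0.6$. $\square$

**Part (a).** Apply Fact 1, with $G=2^{\Theta(\log^\xi n)}$ small enough that unsatisfiable formulas give value at most $G^{-5k}$. Then $q=n^{1+o(1)}$, and $G$ eventually exceeds every fixed power of $\log q$.

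Given a learner as in (a), repeating the test of Lemma 3 decides satisfiability of formulas of length $n$ in time $2^{n^{1-c+o(1)}}$. Here we may assume $c<1$. By the sparsification lemma (Impagliazzo et al., 2001), ETH is unchanged when restricted to 3SAT instances with linearly many clauses. So this contradicts randomized ETH.

In the remaining two parts, the learner may be of either kind. This proves Theorem 6 as well.

**Part (b).** In Fact 2, bound the arity by $k=\lceil(\log\log n)^A\rceil$ and the value by $n^{-\zeta}$, for constants $A\ge1$ and $\zeta>0$. Put $G=\lfloor n^{\zeta/(5k)}\rfloor$. Then $G=n^{o(1)}$, and $G\ge k$ for large $n$.

After padding, $n\le q\le n^{O(k)}$. Hence $\log G=\Omega(k^{-2}\log q)$. With $B=2A+1$, we get $q^{1/(\log\log q)^B}\le G$ for large $n$. A learner as in (b) thus runs in time at most $2^G$, and its output has size at most $2^G$. Lemma 3 decides SAT in time $2^{O(G)}n^{O(k)}=2^{n^{o(1)}}$.

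**Part (c).** We evaluate the generator on several independent seeds, an idea that Applebaum (2013) uses for the densest subhypergraph problem. Let

$$M=\lceil n^{1+\tau}\rceil,\qquad d=\lceil2\log_2(3M/n)\rceil,\qquad\Sigma=\{0,1\}^d .$$

Given strings $z^1,\dots,z^d\in\{0,1\}^M$, define a CSP on $n$ variables over $\Sigma$. An assignment is a tuple of seeds $\pi^1,\dots,\pi^d\in\{0,1\}^n$. Constraint $e\in[M]$ requires $g_n(\pi^i)_e=z^i_e$ for all $i\in[d]$. The arity is $k$, and $|\Sigma|=n^{O(1)}$.

If all $z^i$ are outputs of $g_n$, the CSP is satisfiable. If they are independent and uniform, a fixed assignment satisfies the constraints independently, each with probability $2^{-d}$. The probability that some assignment satisfies $2n$ constraints is then at most

$$2^{nd}\binom M{2n}2^{-2nd}\le\Big(\Big(\frac{3M}{2n}\Big)^22^{-d}\Big)^n\le4^{-n}.$$

Outside this event, the value is at most $2n/M$. Set

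$$G=\Big\lfloor\min\big\{(M/2n)^{1/(5k)},\ n^{\beta/2}\big\}\Big\rfloor=n^{\Omega(1)},$$

so that $2n/M\le G^{-5k}$. Since $q\le GM|\Sigma|^k=n^{O(1)}$, there is a constant $c>0$ with $q^c\le G$ for large $n$.

Suppose that a learner runs in time $2^{q^c}$. Lemma 3 then distinguishes $d$ independent outputs of $g_n$ from $d$ uniform strings with advantage at least $1/2$, in time $2^{O(G)}n^{O(1)}$. Replace the strings one at a time, and fix the other strings and the random coins. This gives a circuit of size at most $2^{n^\beta}$ that distinguishes a single output from uniform with advantage at least $1/(2d)>1/n$. That contradicts Assumption 1. $\square$
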